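# A Lower Bound for Deterministic Parallel Gradient Distribution over Arbitrary Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

In parallel gradient distribution each processor may work for as long as it likes on its own subspace before the processors synchronize. We show that in high dimension this freedom saves a deterministic method at most a constant factor in the worst-case number of synchronizations. In each round we let the method choose $M$ arbitrary affine subspaces of $R^n$, of dimension up to $0.99n-1$, and we reveal the objective and its gradient on all of them. For convex functions whose gradient is Hölder continuous with exponent $\nu\in[0,1]$, the worst-case error after $T$ rounds is still of order $T^{-(1+3\nu)/2}$, provided that $n\ge CT^2\ln^2(2T)\ln(nM)$. One processor evaluating one gradient per round attains this rate. The bound extends to methods that use few random bits. It fails for unrestricted randomization with polynomially many processors.

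## 1 Introduction

We ask how many synchronizations a parallel method needs to solve

$$\min_{x\in R^n} f(x) \tag{1}$$

to a given accuracy, where $f$ is convex and differentiable. In the parallel gradient distribution scheme of Mangasarian [9], each processor applies any number of steps of a serial algorithm to its own block of variables, and the resulting points are then combined. That paper also records a referee's observation that the blocks may be replaced by the ranges of orthogonal projections. It proves convergence and reports speedups, but gives no rate. One might hope that large, well-chosen subspaces, explored thoroughly, would make synchronizations much rarer than the iterations of a serial gradient method. For quadratics this is so: a bounded number of subspaces of dimension about $n/2$ determine the function.

We prove that for general convex functions in high dimension, no deterministic method gains more than a constant factor. The subspaces may overlap, may change adaptively, and may each have 99% of the full dimension. Computation, memory and message length are unlimited. Accuracy $\varepsilon$ still takes order $\varepsilon^{-1/2}$ rounds when the gradient is Lipschitz continuous, and order $\varepsilon^{-2}$ rounds when it is only bounded.

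The classical lower bounds [11, 7] concern oracles that describe $f$ near one point. Their parallel versions [10, 5, 1] allow many points per round, and they also allow randomization. In particular, Bubeck et al. [1] obtain the bound $T^{-1/2}$ for Lipschitz functions up to $T\approx\sqrt n$ rounds. For deterministic methods we obtain the same rate in the same range, up to logarithms, with every point replaced by a subspace of proportional dimension. Carmon et al. [2] give a lower bound for an oracle that reveals $f$ on a small ball.

The closest result on distributed variables that we know is that of Chen, Luo and Zhang [3]. They prove the bound $\varepsilon^{-1/2}$ for smooth functions, with a fixed partition of the coordinates and with updates confined to a prescribed linear span. We need neither restriction, and we cover every Hölder exponent. Their hard function is quadratic, so it cannot serve here. Unlimited local work does help in some related models. When $f$ is split into summands, proximal oracles for the summands improve the nonsmooth rate [15].

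Our hard function is a smoothed maximum of shifted pieces, as in [10, 7]. The new ingredient is the choice of pieces. The usual linear pieces cannot hide one another on a large subspace. We use support functions of convex sets, chosen so that the projection of each set onto every previously queried subspace is covered by the projection of the set used at that time. The difficulty is to show that such sets can stay bounded while all of them point away from a common minimizer. This follows from two telescoping identities for products of projections, applied along a random path in a tree of candidate minimizers.

Section 2 defines the methods and the resisting oracle, and reduces the lower bound to three inequalities (Theorem 2.1). Section 3 proves these inequalities and the main result (Theorem 3.1). Corollaries 3.1 to 3.3 give the optimal number of rounds and treat strong convexity and limited randomness. Proposition 3.1 shows that some limit on randomness is needed. Section 4 concludes.

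A word about notation. We write $x\cdot y$ for the inner product and $\|\cdot\|$ for the Euclidean and operator norms. The Frobenius norm is $\|\cdot\|_F$, the transpose is $A^\top$, and $A\preceq B$ means that $B-A$ is positive semidefinite. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. For $\nu\in[0,1]$, the class $\mathcal F_\nu$ consists of the convex $f\in C^1(R^n)$ that have a minimizer in the unit ball and satisfy

$$\|\nabla f(y)-\nabla f(x)\|\le\|y-x\|^\nu\qquad\text{for all }x\ne y.$$

The *error* of $x$ is $f(x)-\min f$. For Hölder constant $L$ and radius $D$, all errors are multiplied by $LD^{1+\nu}$.

## 2 Subspace Methods and a Resisting Oracle

We first describe the methods to which the lower bound applies.

**Definition 2.1 Subspace method** *An $(M,d)$-method proceeds in rounds. In each round it names $M$ affine subspaces of $R^n$ of dimension at most $d$, and it is told $f$ and $\nabla f$ at every point of these subspaces. After the last round it outputs at most $M$ points. The method is deterministic if the subspaces and the outputs are functions of the preceding answers. These functions are otherwise arbitrary.*

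**Example 2.1 Operations covered** *Each of the following takes at most one round, provided that it involves at most $M$ subspaces of dimension at most $d$.*

(i) **Parallel steps.** Each processor takes any number of descent, Newton, quasi-Newton or conjugate gradient steps on its block, or minimizes exactly over it. The block may be the range of any projection.

(ii) **Parallel variable distribution** [6]. Each processor also moves along one given direction in each of the other blocks.

(iii) **Synchronization.** The method takes a convex combination of the points found, takes the best of them, searches their affine hull, or searches a line.

Fix a deterministic $(M,d)$-method with $T-1$ rounds, and let $\alpha\in(0,1)$ satisfy

$$d+1\le(1-\alpha)n. \tag{2}$$

We regard the outputs as the zero-dimensional subspaces of a round numbered $T$, repeating points if there are fewer than $M$. Let $E_{t,\ell}$ be the *linear span* of the $\ell$th subspace of round $t$, and let $P_{t,\ell}$ be the orthogonal projection onto it. By (2), its rank is at most $(1-\alpha)n$.

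**The tree.** Put $b=Mn^6$. To every word $w$ of length between $1$ and $T$ over the alphabet $\{1,\dots,b\}$ attach a vector $v_w\in\{\pm n^{-1/2}\}^n$. A *leaf* is a word of length $T$. For a leaf $\omega$, let $z_\omega$ be the sum of $v_w$ over the $T$ nonempty prefixes $w$ of $\omega$. Select a leaf $(i_1,\dots,i_T)$, and write

$$w_t=(i_1,\dots,i_t),\quad a_t=v_{w_t},\quad y_t=a_1+\dots+a_t,\quad Z_t=\{z_\omega:\ \omega\text{ begins with }w_t\}.$$

Thus $y_T\in Z_t$ for all $t$. The vectors and the selected leaf will be chosen in Section 3.

**The answers.** Put

$$\gamma=\frac{\alpha}{120\sqrt T},\qquad \delta=\frac{\gamma}{2T}.$$

For $t=1,\dots,T$, let $K_t$ be the compact convex set of all $u\in R^n$ such that

$$\|u\|\le6,\qquad u\cdot z\ge\frac\alpha2\ \ \text{for all }z\in Z_t,\qquad P_{s,\ell}\,u\in P_{s,\ell}K_s\ \ \text{for all }s<t,\ \ell\le M. \tag{3}$$

Define

$$h_t(x)=\frac16\max_{u\in K_t}u\cdot x,\qquad g_t(x)=\max\Big\{0,\ \max_{j\le t}\big(h_j(x)+2\gamma-2j\delta\big)\Big\},$$

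where $h_j=-\infty$ if $K_j$ is empty, and

$$G_t(x)=\min_y\Big\{g_t(y)+\frac{\|x-y\|^2}{\delta}\Big\},\qquad f_t=\frac{\delta^\nu}{2}\,G_t. \tag{4}$$

Round $t$ is answered with $f_t$. If the method is undefined on some sequence of answers, we extend it arbitrarily. By induction, *the subspaces of round $t$ depend only on the vectors $v_w$ and on $w_{t-1}$.*

The function $g_t$ is convex, nonnegative and 1-Lipschitz, and $G_t$ is its Moreau envelope. Hence $G_t$ is convex, nonnegative and continuously differentiable, the minimum in (4) is attained within distance $\delta/2$ of $x$, and

$$g_t-\frac\delta4\le G_t\le g_t,\qquad \|\nabla G_t(x)-\nabla G_t(y)\|\le2\min\Big\{1,\frac{\|x-y\|}{\delta}\Big\}. \tag{5}$$

In particular, $f_t$ satisfies the Hölder condition that defines $\mathcal F_\nu$.

**Lemma 2.1 Consistency** *For every $s<T$, the functions $f_s$ and $f_T$ coincide in a neighborhood of each subspace of round $s$. The run just described is therefore the run of the method on $f_T$.*

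**Proof** Let $j>s$ and $u\in K_j$. By (3) there is $u'\in K_s$ with $P_{s,\ell}u'=P_{s,\ell}u$, so $u\cdot x=u'\cdot x$ for $x\in E_{s,\ell}$. Hence $h_j\le h_s$ on $E_{s,\ell}$, and $h_j\le h_s+2\delta$ within distance $\delta$ of it. On that larger set $h_j-2j\delta\le h_s-2s\delta$, so $g_T=g_s$ there. It follows from (4) that $G_T=G_s$ within distance $\delta/2$ of $E_{s,\ell}$. $\square$

We now need points in the sets $K_t$. A point of $K_t$ requires partners in all earlier sets, and each of those requires partners of its own. We give a formula for all of them.

**Definition 2.2 Chain** *Put $P_{t,0}=I$. A chain is a sequence $\sigma\in\{0,1,\dots,M\}^T$. For a chain define*

$$R_0=I,\quad R_t=P_{1,\sigma_1}\cdots P_{t,\sigma_t},\quad A_t=R_{t-1}(I-P_{t,\sigma_t}),\quad \xi(\sigma)=\sum_{t=1}^TA_ta_t.$$

*The start $s(\sigma)$ of a nonzero chain is the least $t$ with $\sigma_t\ne0$.*

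The telescoping in the next lemma is familiar from the Kaczmarz method [8].

**Lemma 2.2 Properties of chains** *Every chain satisfies*

$$\sum_{t=1}^TA_tA_t^\top\preceq I. \tag{6}$$

*Every nonzero chain satisfies*

$$\frac1n\sum_{j\le t}\operatorname{tr}A_j\ge\alpha\qquad\text{for }t\ge s(\sigma). \tag{7}$$

*If $s<s(\sigma)$ and $\sigma'$ is obtained from $\sigma$ by setting its $s$th entry to $\ell\ge1$, then*

$$P_{s,\ell}\,\xi(\sigma')=P_{s,\ell}\,\xi(\sigma). \tag{8}$$

**Proof** We have $A_tA_t^\top=R_{t-1}R_{t-1}^\top-R_tR_t^\top$, and summing gives (6). Also $A_t=R_{t-1}-R_t$, so $\sum_{j\le t}A_j=I-R_t$. For $t\ge s(\sigma)$ the matrix $R_t$ has norm at most $1$ and rank at most $(1-\alpha)n$. Its trace is then at most $(1-\alpha)n$, which gives (7). Finally,

$$\xi(\sigma')=(I-P_{s,\ell})a_s+P_{s,\ell}\,\xi(\sigma),$$

which gives (8). $\square$

**Theorem 2.1 Resisting oracle theorem** *Suppose that the vectors and the selected leaf are such that, for all nonzero chains $\sigma$,*

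$$\|y_T\|\le5\sqrt T,\qquad\|\xi(\sigma)\|\le6,\qquad \xi(\sigma)\cdot z\ge\frac\alpha2\ \ \text{for all }z\in Z_{s(\sigma)}. \tag{9}$$

*Then $f_T\in\mathcal F_\nu$, $\min f_T=0$ and $f_T(0)\le\gamma\delta^\nu$. Every point that the method outputs on $f_T$ has error at least $\gamma\delta^\nu/4$.*

**Proof** We show by induction on $t$ that $\xi(\sigma)\in K_t$ whenever $s(\sigma)=t$. The first two conditions in (3) hold by (9). For the third, take $s<t$ and $\ell\ge1$, and form $\sigma'$ as in Lemma 2.2. Its start is $s$, so $\xi(\sigma')\in K_s$ by induction. The condition now follows from (8).

Let $x^*=-y_T/(5\sqrt T)$, so that $\|x^*\|\le1$. Since $y_T\in Z_t$, (3) gives $h_t(x^*)\le-\alpha/(60\sqrt T)=-2\gamma$ for every $t$. Thus $g_T(x^*)=0$ and $f_T(x^*)=0$, and so $f_T\in\mathcal F_\nu$. The bound on $f_T(0)$ follows from $g_T(0)\le2\gamma$.

By Lemma 2.1, the $\ell$th output $\hat x$ on $f_T$ lies in $E_{T,\ell}$. The chain $(0,\dots,0,\ell)$ shows that $(I-P_{T,\ell})a_T\in K_T$. This vector is orthogonal to $\hat x$, so $h_T(\hat x)\ge0$ and $g_T(\hat x)\ge2\gamma-2T\delta=\gamma$. By (5), $G_T(\hat x)\ge\gamma/2$. $\square$

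## 3 Lower Bound Theorems

We now choose the vectors $v_w$ and the letters $i_1,\dots,i_T$ independently and uniformly, and show that (9) holds with positive probability. These choices form a finite probability space, so the method need not be measurable. We assume that

$$n\ge C_0\,\alpha^{-2}\,T^2\ln^2(2T)\,\ln(nM) \tag{10}$$

for a sufficiently large absolute constant $C_0$. In particular, $n$ is large and $T\le\alpha\sqrt n$.

The answers may reveal every remaining candidate, so the subspaces are not independent of the tree. However, an approximate description of the subspaces is too short to say much about most of the $b$ branches at a node.

To make this precise, fix an $n^{-2}$-net, in operator norm, of the set of orthogonal projections. By the usual volume argument it can be taken to consist of at most $(3n^2)^{n^2}$ orthogonal projections. *Round* each $P_{t,\ell}$, $\ell\ge1$, to a nearest member of the net by a fixed rule. Rounding preserves rank, because projections at distance less than $1$ have equal rank. Let $S_t$ be the list of rounded projections of rounds $1,\dots,t$. Its entropy satisfies

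$$H(S_t)\le TMn^2\ln(3n^2)\le Mn^4. \tag{11}$$

Order the words lexicographically, with each word preceding its extensions. Let $\mathcal G_t$ be the $\sigma$-field generated by $w_t$, by $S_t$, and by the vectors $v_w$ for all $w$ that precede $w_t$. These fields increase with $t$, and $a_1,\dots,a_{t-1}$ are $\mathcal G_t$-measurable. Let $X_t=(v_{w_tu})_u$ be the array of vectors in the subtree rooted at $w_t$, including $a_t$. The next lemma uses the chain rule in the manner of round elimination in communication complexity [14]. See [4] for the facts on mutual information $\mathrm I$.

**Lemma 3.1 The selected subtree is almost fresh** *The expected total variation distance between the conditional law of $X_t$ given $\mathcal G_t$ and the uniform law is at most $1/n$.*

**Proof** Condition on $w_{t-1}=w$. Then $S_t$ is a function of the vectors alone, and $i_t$ is independent of the vectors. Let $Y_i$ be the array in the subtree rooted at the word $wi$, and let $O$ consist of the vectors whose words precede $w1$. When $i_t=i$, we have $X_t=Y_i$, and $\mathcal G_t$ reveals $(S_t,O,Y_{<i})$. Since $O,Y_1,\dots,Y_b$ are independent,

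$$\frac1b\sum_{i=1}^b\mathrm I(Y_i;S_t,O,Y_{<i})=\frac1b\sum_{i=1}^b\mathrm I(Y_i;S_t\mid O,Y_{<i})\le\frac{Mn^4}{b}=\frac1{n^2}.$$

Here we used the chain rule and the count behind (11), which is unaffected by conditioning. The left side is the expected relative entropy of the conditional law of $X_t$ with respect to the uniform law. Pinsker's inequality and Jensen's inequality complete the proof. $\square$

**Lemma 3.2 Existence of a hard tree** *Under (2) and (10), the inequalities (9) hold with positive probability.*

**Proof** Rounding changes each $A_t$ by at most $2T/n^2$ and each $\xi(\sigma)$ by at most $2T^2/n^2\le1$. Since $\|z_\omega\|\le T$, it changes $\xi(\sigma)\cdot z_\omega$ by at most $2T^3/n^2\le\alpha/4$. For the rest of the proof we form $A_t$ and $\xi$ from the rounded projections. It suffices to prove (9) for these, with $5$ in place of $6$ and $3\alpha/4$ in place of $\alpha/2$. Relations (6) and (7) remain valid, and $A_t$ is now $\mathcal G_t$-measurable. Write

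$$\xi_t=\sum_{j\le t}A_ja_j,\qquad\Lambda=8T\ln(nM),\qquad\eta=\sqrt{T\Lambda/n},\qquad m=1+\lfloor\log_2T\rfloor.$$

By (10), $\Lambda\le n$, $\eta\le1$ and $m\eta\le C\alpha/\sqrt{C_0}$.

*Step 1: a martingale inequality.* Let $U_1,\dots,U_T$ be independent auxiliary uniform variables. By Lemma 3.1 and maximal coupling, there is a vector $\tilde a_t$, determined by $\mathcal G_t$, $a_t$ and $U_t$, that is uniform on $\{\pm n^{-1/2}\}^n$ given $\mathcal G_t$ and satisfies $\Pr(\tilde a_t\ne a_t)\le1/n$. It remains uniform when $U_1,\dots,U_{t-1}$ are adjoined to $\mathcal G_t$, and this enlarged field determines $\tilde a_1,\dots,\tilde a_{t-1}$.

If each $p_j$ is a $\mathcal G_j$-measurable vector, then for real $\lambda$ the partial products of $\exp(\lambda p_j\cdot\tilde a_j-\lambda^2\|p_j\|^2/(2n))$ form a supermartingale for the enlarged fields. Hence, for constants $V,\tau>0$,

$$\Pr\Big(\Big|\sum_jp_j\cdot\tilde a_j\Big|>\sqrt{2V\tau/n}\ \text{ and }\ \sum_j\|p_j\|^2\le V\Big)\le2e^{-\tau}. \tag{12}$$

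We discard the event that $\tilde a_t\ne a_t$ for some $t$. All discarded events are counted in Step 6.

*Step 2: norms.* Suppose that each matrix $B_j$ is $\mathcal G_j$-measurable and that $\sum_jB_jB_j^\top\preceq VI$. Apply (12) with $\tau=3n$ and $p_j=B_j^\top u$, where $u$ ranges over a $\frac12$-net of the unit sphere of size at most $5^n$. We obtain

$$\Big\|\sum_jB_j\tilde a_j\Big\|\le2\sqrt{6V}\le5\sqrt V$$

except with probability $2\cdot5^ne^{-3n}\le2e^{-\Lambda}$. The same argument applies to the independent summands of a fixed $z_\omega$. Using (6), we may therefore assume that

$$\|\xi_t\|\le5,\qquad\Big\|\sum_{j\in J}a_j\Big\|\le5\sqrt{|J|},\qquad\|z_\omega\|\le5\sqrt T \tag{13}$$

for all chains, all $t$, all intervals $J\subseteq\{1,\dots,T\}$ and all leaves. This gives the first two inequalities required.

For the third, let $z=z_\omega\in Z_{s(\sigma)}$, and let $t\ge s(\sigma)$ be the length of the longest common prefix of $\omega$ and $w_T$. Then

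$$\xi(\sigma)\cdot z=\xi_t\cdot y_t+\xi_t\cdot(z-y_t)+(\xi_T-\xi_t)\cdot z. \tag{14}$$

The last two terms vanish if $t=T$. We bound the terms for each fixed $\sigma$, $t$ and suffix $u$, with $\omega=w_tu$, and then take a union bound.

*Step 3: the first term.* We have

$$\xi_t\cdot y_t=\sum_{j\le t}a_j\cdot A_ja_j+\sum_{j\le t}\big(\xi_{j-1}+A_j^\top y_{j-1}\big)\cdot a_j. \tag{15}$$

The Hanson–Wright inequality [13] states that, for a fixed matrix $A$ and uniform $a\in\{\pm n^{-1/2}\}^n$,

$$\Big|a\cdot Aa-\frac{\operatorname{tr}A}{n}\Big|\le\frac Cn\big(\|A\|_F\sqrt\Lambda+\|A\|\Lambda\big)$$

except with probability $2e^{-\Lambda}$. Apply it to $A_j$ and $\tilde a_j$, conditionally on $\mathcal G_j$. By (6), $\|A_j\|\le1$ and $\sum_j\|A_j\|_F\le\sqrt{Tn}$. By (7), the first sum in (15) is then at least $\alpha-C(\eta+\eta^2)$.

For the second sum we use the Rademacher–Menshov dyadic decomposition. Let $J$ range over the dyadic intervals contained in $\{1,\dots,T\}$, whose lengths total at most $mT$, and put $y_J=\sum_{j\in J}a_j$. Each $y_{j-1}$ is a sum of at most $m$ of the $y_J$. By (6) and (13),

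$$\sum_j\|A_j^\top y_{j-1}\|^2\le m\sum_J\sum_j\|A_j^\top y_J\|^2\le m\sum_J\|y_J\|^2\le25m^2T.$$

Also $\sum_j\|\xi_{j-1}\|^2\le25T$. So (12), with $V=100m^2T$ and $\tau=\Lambda$, bounds the absolute value of the second sum by $Cm\eta$. Thus $\xi_t\cdot y_t\ge\alpha-Cm\eta$.

*Step 4: the second term.* The vector $\xi_t$ is determined by $\mathcal G_t$ and $a_t$. The vector $z-y_t$ is a sum of $T-t$ other entries of $X_t$. If $X_t$ were uniform given $\mathcal G_t$, Hoeffding's inequality would give

$$|\xi_t\cdot(z-y_t)|\le\sqrt2\,\eta\,\|\xi_t\|$$

except with probability $2e^{-\Lambda}$. Take the union over $\sigma$ and $u$ under the uniform law. By Lemma 3.1, passing to the true law adds at most $1/n$ to the failure probability for each $t$. By (13), the second term is at most $C\eta$ in absolute value.

*Step 5: the third term.* Suppose first that the first letter of $u$ is smaller than $i_{t+1}$. This event belongs to $\mathcal G_{t+1}$. On it every prefix of $\omega$ precedes $w_{t+1}$, so $z$ is determined by $\mathcal G_{t+1}$. Put $p_j=A_j^\top z$ for $j>t$ on this event, and $p_j=0$ otherwise. By (6) and (13),

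$$\sum_j\|p_j\|^2\le\|z\|^2\le25T.$$

Then (12) with $\tau=\Lambda$ gives $|(\xi_T-\xi_t)\cdot z|\le C\eta$.

If the first letter of $u$ is larger than $i_{t+1}$, use the same argument with the order of the alphabet reversed. The order plays no role in the construction, so Lemma 3.1 and Step 1 apply to the reversed order as well.

*Step 6: conclusion.* The two couplings and Step 4 cost probability at most $3T/n$. Since $b(M+1)\le(nM)^7$, we have discarded at most $CT(nM)^{7T}$ further events, each charged $2e^{-\Lambda}=2(nM)^{-8T}$. The total is at most $CT/n<1$. Outside the discarded events, (14) is at least $\alpha-Cm\eta$, which is at least $3\alpha/4$ when $C_0$ is large. $\square$

**Theorem 3.1 Deterministic lower bound** *Let $\nu\in[0,1]$ and $\alpha\in(0,1)$, and let $n,d,M,T$ satisfy (2) and (10). For every deterministic $(M,d)$-method with fewer than $T$ rounds there is $f\in\mathcal F_\nu$ such that every output $\hat x$ satisfies*

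$$f(\hat x)-\min f\ \ge\ 10^{-6}\,\frac{\alpha^{1+\nu}}{T^{(1+3\nu)/2}}. \tag{16}$$

**Proof** Add idle rounds so that there are exactly $T-1$. Lemma 3.2 supplies vectors and a leaf that satisfy (9). Theorem 2.1 then gives error at least $\gamma\delta^\nu/4=\gamma^{1+\nu}/(4(2T)^\nu)$. This implies (16), because $8\cdot120^2<10^6$. $\square$

A serial method matches this bound. The fast gradient method for Hölder continuous gradients [12] reaches error $\varepsilon$ on $\mathcal F_\nu$ with at most $C\varepsilon^{-2/(1+3\nu)}$ evaluations of $f$ and $\nabla f$. It is a deterministic $(1,0)$-method.

**Corollary 3.1 Optimal number of rounds** *Let $d+1\le0.99n$, $0<\varepsilon\le c$ and $N=\varepsilon^{-2/(1+3\nu)}$. Suppose that $n\ge CN^2\ln^2(2N)\ln(nM)$. Then the least number of rounds in which a deterministic $(M,d)$-method can guarantee error $\varepsilon$ on $\mathcal F_\nu$ lies between $cN$ and $CN$.*

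**Proof** The upper bound has just been stated. For the lower bound, apply Theorem 3.1 with $\alpha=0.01$ and $T=\lfloor c'N\rfloor$. Here $c'$ is an absolute constant small enough that the right side of (16) exceeds $\varepsilon$, and $T\ge1$ because $\varepsilon\le c$. $\square$

Strong convexity does not remove the obstruction. For fixed $\alpha$ and in the same range of dimensions, the next corollary shows that order $\sqrt\kappa$ rounds are needed to gain one decimal digit at condition number $\kappa$.

**Corollary 3.2 Strongly convex functions** *Assume (2) and (10). For every deterministic $(M,d)$-method with fewer than $T$ rounds there is a strongly convex $F$ with Lipschitz gradient and condition number at most $CT^2/\alpha^2$ such that every output satisfies*

$$F(\hat x)-\min F\ge\tfrac18\big(F(0)-\min F\big).$$

**Proof** Take $\nu=1$ and $\mu=\gamma\delta/4$. Running the method on $F=f+\frac\mu2\|\cdot\|^2$ defines a deterministic $(M,d)$-method for $f$. Choose $f$ for that method by Lemma 3.2 and Theorem 2.1. Then $F(\hat x)\ge\mu$, $0\le\min F\le\mu/2$ and $F(0)\le4\mu$. The condition number is at most $1+1/\mu$. $\square$

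Because (10) depends only logarithmically on $M$, the theorem also covers methods with a short random seed.

**Corollary 3.3 Limited randomness** *Consider an $(M,d)$-method with fewer than $T$ rounds that uses at most $B$ random bits. Assume (2) and*

$$n\ge C_0\,\alpha^{-2}\,T^2\ln^2(2T)\,\big(B+\ln(nM)\big).$$

*Then there is one $f\in\mathcal F_\nu$ on which (16) holds for every value of the random bits.*

**Proof** Run the method for all $2^B$ values at once and collect all outputs. This is a deterministic $(2^BM,d)$-method, to which Theorem 3.1 applies. $\square$

We end this section by showing that some limit on randomness is necessary. The method below follows the smoothing and ball acceleration approach of [1, 2], with random subspaces supplying the ball oracle. It is not computationally efficient.

**Proposition 3.1 Unrestricted randomness** *Let $0<\varepsilon\le\frac12$, $n\ge C/\varepsilon$ and $d=\lfloor n/2\rfloor$. There is a randomized $(M,d)$-method with $M\le n^C$ that, for each $f\in\mathcal F_\nu$, reaches error $\varepsilon$ with probability at least $0.9$ in $C\varepsilon^{-2/(3+3\nu)}\ln^2n$ rounds.*

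**Proof** Put $\rho=(\varepsilon/4)^{1/(1+\nu)}$ and $r=\rho/10$. With $U$ uniform in the unit ball, let

$$\phi(x)=\mathbb E f(x+\rho U)+\frac\varepsilon4\|x\|^2.$$

Then $\phi\ge f+\frac\varepsilon4\|\cdot\|^2$ and $\min\phi\le\min f+\varepsilon/2$. So it suffices to minimize $\phi$ to within $\varepsilon/2$. The function $\phi$ is $\frac\varepsilon2$-strongly convex, its minimizer has norm at most $2$, and $\phi(0)-\min\phi\le2$. With $W$ uniform on the unit sphere, the divergence theorem shows that the Hessian of its first term is

$$\frac n\rho\,\mathbb E\big[W(\nabla f(x+\rho W)-\nabla f(x))^\top\big].$$

Hence $\nabla\phi$ has Lipschitz constant $L\le n/\rho+1\le n^2$.

We use [2, Theorem 6]. It concerns a strictly convex function with $L$-Lipschitz gradient, initial distance at most $D$ from the minimizer, and initial error at most $\varepsilon_0$. Suppose an oracle, given a ball of radius $r$, returns a point of the ball within distance $r/(12+126LDr/\varepsilon')$ of the minimizer over that ball. Then error $\varepsilon'$ is reached with $O((D/r)^{2/3}\ln(\varepsilon_0/\varepsilon')\ln(LD^2/\varepsilon'))$ oracle calls.

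By strong convexity, it therefore suffices to approximate $\phi$ uniformly on a given ball of radius $r$ in one round, to within $n^{-C_1}$ for a suitable constant $C_1$, with failure probability at most $n^{-2}$.

Let $x$ be the center of the ball. Query $M$ subspaces $x+E$, with the $E$ independent and uniformly random of dimension $d$. Put $q(u)=f(x+u)-f(x)-\nabla f(x)\cdot u$. On the unit ball $q$ is 1-Lipschitz with values in $[0,1]$. We need only approximate $\mathbb Eq(a+\rho U)$ for $\|a\|\le r$.

Fix $a=\|a\|e$ with $\|e\|=1$, and draw $X=a+\rho U$ independently of $E$. If $|X\cdot e|\le\|X\|\,\|P_Ee\|$, draw $X'$ uniformly from the nonempty sphere

$$\{u\in E:\ u\cdot e=X\cdot e,\ \|u\|=\|X\|\}.$$

Otherwise put $X'=X$. The two vectors have the same norm and the same component along $e$, and both laws are invariant under the orthogonal maps fixing $e$. So they have the same law.

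By concentration of measure, except with probability $C\exp(-cn)$ we have $\|P_Ee\|\ge\frac12$, $\|U\|\ge0.9$ and $|U\cdot e|\le0.1$. Then the first case occurs and $q(X')$ is known. Using $0$ in the other case, each subspace yields an independent estimate in $[0,1]$ with bias at most $C\exp(-cn)$. Average these estimates at each point of a $\frac12n^{-C_1}$-net of the ball. The net has at most $\exp(Cn\ln n)$ points, so Hoeffding's inequality gives the required accuracy and confidence with $M\le n^C$. $\square$

When $n$ is a sufficiently large fixed power of $1/\varepsilon$, Corollary 3.1 and Proposition 3.1 both apply. The randomized exponent is then strictly smaller for every $\nu\in[0,1]$.

## 4 Conclusion

For convex problems in dimension at least about $T^2$, no deterministic choice of subspaces of dimension up to $0.99n-1$, of local algorithms, or of synchronization rules within Definition 2.1 improves on the serial worst-case rate by more than a constant factor. This does not conflict with the speedups measured in [9]. Processors can still share the cost of evaluating a gradient, and particular problems can be much easier than the worst case. What the theorem excludes is a guaranteed reduction in the order of the number of synchronizations.

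We have not determined the best dependence on $n$ or on $\alpha$. Some condition on $n$ is needed, since cutting plane methods converge linearly once $T$ exceeds a multiple of $n$ [11]. Our proof does not cover $T$ between about $\sqrt n$ and $n$. Some decay in $\alpha$ is needed as well. If the coordinates are split into $M$ equal groups and each processor fixes one group at zero, then one of the subspaces passes within $M^{-1/2}$ of a minimizer, and a single round gives error at most $M^{-(1+\nu)/2}$.
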